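# Causal Strategic Regression Beyond Linear Rules: Underestimated Gaming Is Almost Free

Claude

*Autonomous unpublished manuscript*

## Abstract

In the causal strategic regression model of Shavit, Edelman and Axelrod (2020), the prediction risk of a linear rule is a non-convex quartic. They minimize it through a convex relaxation, which discards the gaming error whenever the rule underestimates the true effect of gaming. We ask whether this relaxed value is the risk of any decision rule. It is, up to $O(1/d^2)$ when $d$ features can be manipulated, for every feature distribution and every bounded distribution of gaming ability. The rule adds a reward for being near a random set of points, and it leaves expected agent outcomes unchanged.

For features with a Gaussian component, we prove lower bounds against all rules. Suppose some agents do not game and the rest have uniformly distributed ability. If the gaming-free predictor underestimates the effect of gaming, the optimal excess risk is $\Theta(1/d^2)$, and we determine its constant to within a factor that tends to $\pi^2/6$ as the features spread out. If it overestimates, the optimal excess risk is $\Theta(1)$. Linear rules pay $\Theta(1)$ in both cases.

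## 1 Introduction

A published decision rule can misjudge gaming in two ways. Agents may raise their scores by more than they raise their outcomes, or by less. Should a decision-maker who cares about accuracy be equally worried by both?

Consider a lender who rewards applicants for their savings. An applicant who saves to improve her score also learns to budget, which the lender cannot see. She is now a better risk than someone who had the same savings all along. The lender would like to give her credit for this, but the two applicants look identical.

With linear rules, squared loss penalizes this mistake exactly as it penalizes the opposite one. Shavit, Edelman and Axelrod (2020), henceforth SEA, nevertheless found an asymmetry. The risk is convex where a rule overestimates the effect of gaming, and can be non-convex where it underestimates. Their Algorithm 2 therefore deletes the gaming error in the second region. They show that this relaxation is harmless when the gaming-free predictor overestimates, and they regard underestimation as the harder case.

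We show that the deleted error can really be removed. The decision-maker publishes a scattered set of targets and offers a bonus for approaching any of them. In high dimension, almost everyone starts at almost the same distance from the nearest target. An agent's final distance therefore reveals how far she moved, although her starting point is never observed. Responsive agents move farther, and they are the agents whose improvement was being undercounted. Overestimation admits no such correction, because it would require responsive agents to choose smaller bonuses.

### 1.1 Summary of Results

Section 2 extends the model of SEA to arbitrary rules and to a distribution of gaming abilities.

Section 3 shows that the relaxed risk of $\omega$ is, up to $O(1/d^2)$, the least risk of any rule obtained from $\omega$ by a stationary perturbation. In SEA's own population, where each agent either games or does not, the relaxed risk is attained exactly.

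Section 4 shows that no rule improves on the rate $1/d^2$ when ability is continuously distributed. It also shows that every accurate rule makes agents waste the same amount of effort.

Section 5 shows that overestimation has a cost that no rule and no number of features can remove.

### 1.2 Related Work

**Prediction risk.** SEA is the closest work. Frankel and Kartik (2019, 2022) and Ball (2025) study the information lost when agents differ in gaming ability, and we take the ability parameter from them. The design results of Frankel and Kartik (2022), Ball (2025) and Kaur et al. (2026) concern linear rules. Miller, Perdomo and Zrnic (2021) give conditions under which the performative risk of a parametric family is convex. We know of no earlier rate for the optimal risk over all rules in this model.

**Agent outcomes.** Kleinberg and Raghavan (2019) show that linear rules can induce any effort profile that monotone rules can. In contrast, we find that nonlinear rules can reduce excess prediction risk by a factor of order $d^2$.

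**Economics.** Revealing ability through wasteful effort goes back to Spence (1973). Yang (2022) shows that the usefulness of costly screening depends on the sign of a correlation, which parallels our dichotomy. In those models the costly action is observed, whereas here it is masked by the initial features. Our rule for two ability levels is a version of the password idea of Severinov and Deneckere (2006). Lemma 1 uses the standard envelope argument (Milgrom and Segal, 2002).

**Coding and geometry.** Conveying information by moving an unknown host signal toward a codeword is the idea behind dirty-paper coding (Costa, 1983) and quantization index modulation (Chen and Wornell, 2001). In our setting, the score must both induce the movement and decode it. The $1/d$ radial spread of a $d$-dimensional cone, which underlies our lower bound, is also used by Rademacher and Vempala (2008) to bound variances from below.

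## 2 Problem Setting

As in SEA, an action $a$ changes an agent's full feature vector by $Ma$ and her outcome by $\omega^{*\top}Ma$. The decision-maker sees $d\ge2$ features, whose initial value is $x\in\mathbb R^d$. Let $N$ be the visible rows of $M$. We assume that $N$ has rank $d$, and choose visible coordinates in which $NN^\top=I$.

The cheapest action taking $x$ to $z$ is then $N^\top(z-x)$. It has norm $|z-x|$ and produces the outcome
$$y=y^0+\nu^\top(z-x),\qquad \nu:=NM^\top\omega^*,$$
where $y^0$ is the outcome without any action. The vector $\nu$ includes effects that pass through hidden features. We take $(x,y^0)$ to be centered and square integrable.

Each agent has a private *ability* $\gamma\in[0,1]$, independent of $(x,y^0)$, with law $\mu$ and mean $\bar\gamma$. A *rule* is a Borel function $f:\mathbb R^d\to\mathbb R$ together with a Borel choice of best responses
$$z_\gamma(x)\in\arg\max_z\Big\{f(z)-\frac{|z-x|^2}{2\gamma}\Big\},\qquad z_0(x)=x .$$
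SEA's population is $\mu=\mathrm{Bernoulli}(p)$. The objectives are
$$\mathrm{Risk}(f)=\mathbb E\big(f(z_\gamma(x))-y\big)^2,\qquad \mathrm{AO}(f)=\mathbb E\,y .$$
A random rule is drawn once and published before anyone acts, and its objectives are averaged over the draw. For any weighted sum of the objectives, some fixed draw does at least as well.

Under a linear rule with slope $\omega$, agents move by $\gamma\omega$. Their scores rise by $\gamma g(\omega)$ more than their outcomes, where
$$g(\omega):=\omega^\top(\omega-\nu).$$
We say that $\omega$ *overestimates* if $g(\omega)>0$ and *underestimates* if $g(\omega)<0$. Let $R_0(\omega)=\mathbb E(\omega^\top x-y^0)^2$ be the gaming-free risk. With the best intercept, the linear rule has agent outcomes $\bar\gamma\,\nu^\top\omega$ and risk
$$L(\omega)=R_0(\omega)+\mathrm{Var}(\gamma)\,g(\omega)^2 .$$
Applying SEA's relaxation to $L$ gives the convex function
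$$L^+(\omega)=R_0(\omega)+\mathrm{Var}(\gamma)\,g(\omega)_+^2,\qquad t_+:=\max(t,0).$$

### 2.1 Illustrative example

Give the lender 101 visible features and one hidden feature, all initially independent standard Gaussians. The outcome is savings (visible feature 1) plus budgeting skill (hidden). One action raises both by one unit. The other 100 visible features have one action each and are irrelevant to the outcome. Abilities are uniform on $[0,1]$.

Let $\omega_0=(1,0,\dots,0)$ be the gaming-free predictor, so that $\nu=2\omega_0$. With $t=|\omega-\omega_0|^2$, the excess risk of a linear rule is $t+(1-t)^2/12$, whose minimum is $1/12$. The rule of Section 3 uses the irrelevant features to reach excess risk below $1/6000$, with the same expected outcomes.

If saving instead lowered the hidden feature by one unit, then $\omega_0$ would overestimate. By Section 5, the excess risk would then stay above a positive constant however many irrelevant features were added.

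## 3 Attaining the Relaxed Risk

A *stationary perturbation* of $\omega$ is a rule $f(z)=\omega^\top z+h(z)$, where $h$ is a random function with a translation-invariant law, a deterministic Lipschitz bound, and $\mathbb E\,h(0)^2<\infty$. Define
$$\varepsilon_n:=\frac{\Gamma(1+2/n)}{\Gamma(1+1/n)^2}-1=\frac{\pi^2/6+o(1)}{n^2}.$$

**Theorem 1.** *Fix any law of $(x,y^0)$, any $\mu$ and any $\omega$.*

*(a) Every stationary perturbation of $\omega$ has agent outcomes $\bar\gamma\,\nu^\top\omega$ and risk at least $L^+(\omega)$. If $g(\omega)\ge0$, a linear rule attains this risk.*

*(b) If $g(\omega)<0$, Algorithm 1 returns a stationary perturbation with risk at most $L^+(\omega)+\varepsilon_{d-1}\,g(\omega)^2$.*

*(c) If the Poisson process is replaced by a randomly shifted cubic lattice, (b) holds with $4/(5(d-1))$ in place of $\varepsilon_{d-1}$. Scores and best responses are then computed by rounding.*

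*(d) If $\mu=\mathrm{Bernoulli}(p)$, some rule has agent outcomes $\bar\gamma\,\nu^\top\omega$ and risk exactly $L^+(\omega)$.*

> **Algorithm 1: Distance Bonus**
>
> **Input:** $\omega,\nu$ with $g(\omega)<0$.
> 1. Let $\beta=\sqrt{-g(\omega)}$ and $n=d-1$. Let $\Pi$ be the orthogonal projection onto $(\omega-\nu)^\perp$.
> 2. Draw a homogeneous Poisson process $S$ in $(\omega-\nu)^\perp$, scaled so that $\mathbb E\,\mathrm{dist}(0,S)=1$.
> 3. Publish $f(z)=\omega^\top z+\beta^2\big(1-\mathrm{dist}(\Pi z/\beta,S)\big)$.

*Proof idea.* An agent makes her usual move $\gamma\omega$, and then walks a distance $\gamma\beta$ toward the nearest target. The walk is orthogonal to $\omega-\nu$, so it changes the linear part of her score and her outcome equally. It also earns a bonus of $\gamma\beta^2=-\gamma g(\omega)$, which cancels her gaming error.

What remains is the fluctuation in her initial distance to $S$. The $n$th power of this distance is exponentially distributed, so the distance fluctuates by $O(1/n)$. The full proof is in Appendix A.1. ∎

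The algorithm needs only an upper bound on ability, which we have normalized to 1.

**Remark 1.** For any $\lambda$, the function $L^+(\omega)-\lambda\bar\gamma\,\nu^\top\omega$ is convex. Since $g\ge-|\nu|^2/4$, minimizing it and applying Theorem 1 yields a rule whose value of $\mathrm{Risk}-\lambda\,\mathrm{AO}$ exceeds the relaxed optimum by at most $\varepsilon_{d-1}|\nu|^4/16$. In SEA's population there is no error at all. Nonlinear rules thus remove the overestimation hypothesis from their convex approach.

## 4 Optimal Risk under Underestimation

From now on we compare against all rules, and we make the following assumption.

**Assumption G.** $\mathbb E[y^0\mid x]=\omega_0^\top x$, and $x$ is the sum of $X\sim\mathcal N(0,\sigma^2I)$ and an independent random vector, for some $\sigma>0$.

This covers jointly Gaussian features whose visible covariance is nonsingular. Write
$$g=g(\omega_0),\qquad \delta=\omega_0-\nu,\qquad \kappa=\frac{|\omega_0|+|\nu|}{\sigma}.$$
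The ratio $\kappa$ compares the scale of gaming with the spread of the features. The expected prediction error on an agent $(x,\gamma)$ is
$$e_\gamma(x)=f(z_\gamma(x))-\omega_0^\top x-\nu^\top(z_\gamma(x)-x).$$
The *excess risk* is
$$\mathcal E(f):=\mathrm{Risk}(f)-R_0(\omega_0)=\mathbb E\,e_\gamma(x)^2,$$
and $\mathcal E^*$ is its infimum over all rules. Limits in $d$ keep $\mu,\sigma,|\omega_0|,|\nu|$ and $g$ fixed.

A linear rule with $|\omega-\omega_0|=r$ has excess risk at least
$$\sigma^2r^2+\mathrm{Var}(\gamma)\big(|g|-r\,|2\omega_0-\nu|-r^2\big)_+^2 .\tag{1}$$
If $g\neq0$ and $\mathrm{Var}(\gamma)>0$, the minimum of (1) over $r$ is a positive constant independent of $d$.

Let $\mu_p$ be the law under which $\gamma$ is uniform on $[0,1]$ with probability $p>0$, and is $0$ otherwise.

**Theorem 2.** *Suppose $g<0$ and $\mu=\mu_p$. As $d\to\infty$,*
$$\big(e^{-\kappa^2}-o(1)\big)\frac{p\,g^2}{d^2}\;\le\;\mathcal E^*\;\le\;\Big(\frac{\pi^2}{6}+o(1)\Big)\frac{p\,g^2}{d^2}.$$
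*The lower bound holds for every $\mu$ that dominates $p$ times Lebesgue measure on $[0,1]$.*

An arbitrary rule has no regularity, so we work with the agents' utility. For $\gamma>0$, let
$$u_\gamma(x)=\max_z\Big\{f(z)-\frac{|z-x|^2}{2\gamma}\Big\},\qquad v_\gamma(x)=u_\gamma(x)-\omega_0^\top x-\frac\gamma2\,\nu^\top\omega_0 .$$

**Lemma 1.** *For every rule and every $\gamma\in(0,1]$, the function $v_\gamma+|x|^2/(2\gamma)$ is convex. For almost every $x$, we have $z_\gamma(x)-x=\gamma(\omega_0+\nabla v_\gamma(x))$ and*
$$e_\gamma=v_\gamma+\frac\gamma2\big(g+2\delta^\top\nabla v_\gamma+|\nabla v_\gamma|^2\big).\tag{2}$$
*For every $x$,*
$$v_\gamma(x)=\frac1\gamma\int_0^\gamma e_t\big(x+(\gamma-t)\nu\big)\,dt.\tag{3}$$

*Proof idea for Theorem 2.* If the rule is accurate, then $v_\gamma$ is small by (3). By (2), its mean squared gradient must then be close to $|g|$. A small function with a large gradient has to bend sharply, but convexity gives $\Delta v_\gamma\ge-d/\gamma$. Integration by parts turns this into a lower bound of about $\gamma|g|/d$ on the standard deviation of $v_\gamma$.

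For the upper bound, we truncate the bonus in Algorithm 1 so that it almost never affects agents who do not game. See Appendix A.3. ∎

The distance bonus makes agents spend effort that does not improve their expected outcomes. This cannot be avoided.

**Proposition 1.** *Let $\mu=\mu_p$. Every rule satisfies*
$$\big|\mathrm{AO}(f)-\bar\gamma\,\nu^\top\omega_0\big|\le C\sqrt{\mathcal E(f)},\qquad \big|\mathbb E[\text{action cost}]-\tfrac12\bar\gamma\,\nu^\top\omega_0\big|\le C\sqrt{\mathcal E(f)},$$
*where $C$ depends only on $\sigma$ and $|\nu|$.*

The linear rule $\omega_0$ induces average cost $\bar\gamma|\omega_0|^2/2$. Driving the excess risk to zero therefore costs agents an additional $\bar\gamma|g|/2$, whichever rule is used.

## 5 Optimal Risk under Overestimation

**Theorem 3.** *Suppose $g>0$, and let $\mu$ be any law with $\mu(\{0\})=1-p\in(0,1)$.*

*(a) For every $T\ge1$,*
$$\mathcal E^*\ge\frac{1-p}{p}\,\bar\gamma^2\,e^{-T^2\kappa^2}\Big(g-\tfrac12e^{-T}|\delta|^2\Big)_+^2 .$$
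*In particular, $\mathcal E^*$ is bounded below by a positive constant independent of $d$.*

*(b) If $\kappa\le1$, then*
$$g\sqrt{\mathrm{Var}(\gamma)}-C\kappa\le\sqrt{\mathcal E^*}\le g\sqrt{\mathrm{Var}(\gamma)},$$
*where $C$ depends only on $p$, $|\omega_0|$ and $|\nu|$.*

*Proof idea.* Accuracy on agents who do not game forces $f(z)\approx\omega_0^\top z$ at typical points. A gaming agent can therefore secure $v_\gamma\gtrsim\gamma g/2$ by moving $\gamma\omega_0$. On the other hand, averaging (2) along the direction $\delta$ shows that accuracy on gaming agents requires $v_\gamma\lesssim-\gamma g/2$. These demands conflict when $g>0$. See Appendix A.4. ∎

**Corollary 1.** *In SEA's population with $0<p<1$, we have $\mathcal E^*=0$ if and only if $g\le0$. For any $\mu$ with $0<\mu(\{0\})<1$, as $d,\sigma\to\infty$,*
$$\mathcal E^*\to\mathrm{Var}(\gamma)\,g_+^2,\qquad\text{whereas}\qquad\inf_{f\text{ linear}}\mathcal E(f)\to\mathrm{Var}(\gamma)\,g^2 .$$

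*Proof.* Combine Theorem 1 at $\omega=\omega_0$ with Theorem 3 and (1). ∎

## 6 Discussion

The sign of $g$ entered SEA's analysis as a condition for convex optimization to succeed. It also determines whether gaming has to cost accuracy at all, and by this measure underestimation is the benign case.

Several questions remain. We have not closed the gap between the constants in Theorem 2. The Poisson rule requires nearest-neighbor search in high dimension, and our efficiently computable rule achieves only $O(1/d)$.

We have also treated the model as known. Given a bound on $\gamma/\bar\gamma$, the inputs to Algorithm 1 are identified by the mean responses in SEA's $d+1$ non-adaptive rounds, but we give no finite-sample analysis.

Finally, the distance bonus is not monotone, and it relies on agents sharing one cost function up to scale. Its burden on agents, which Proposition 1 shows to be unavoidable, may be a reason to accept a less accurate rule.

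## Appendix

### A.1 Attaining the Relaxed Risk

In this subsection only, $g=g(\omega)$ and $\delta=\omega-\nu$ for the given $\omega$. Let $f(z)=\omega^\top z+h(z)$ and $w=x+\gamma\omega$. Completing the square shows that the agent maximizes
$$\gamma h(z)-\tfrac12|z-w|^2,\tag{4}$$
and this remains true at $\gamma=0$. Her prediction error is
$$f(z)-y=(\omega^\top x-y^0)+\xi,\qquad \xi:=h(z)+\gamma g+\delta^\top(z-w).$$

For each rule below, stationarity implies that the law of $\xi$ given $(x,y^0,\gamma)$ depends only on $\gamma$. The first summand is centered and independent of $\gamma$, so the cross term vanishes:
$$\mathrm{Risk}(f)=R_0(\omega)+\mathbb E\,\xi^2,\qquad \mathrm{AO}(f)=\bar\gamma\,\nu^\top\omega+\nu^\top\mathbb E(z-w).\tag{5}$$

We also use the following monotonicity property. If $z$ and $z'$ maximize (4) for the same $w$ and for $\gamma<\gamma'$, then adding the two optimality inequalities gives
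$$h(z)\le h(z').\tag{6}$$

**Proof of Theorem 1(a).** The maximum $U(w)$ of (4) is a stationary, integrable, Lipschitz random function. Wherever it is differentiable, the maximizer is unique and $\nabla U(w)=z-w$. By stationarity and Rademacher's theorem, this holds almost surely at each fixed $w$. Since $\mathbb EU(w)$ is constant, $\mathbb E[z-w\mid\gamma]=0$. This gives the claim about outcomes.

By (6) and stationarity, $H(\gamma)=\mathbb E[h(z)\mid\gamma]$ is nondecreasing, so $\mathrm{Cov}(H(\gamma),\gamma)\ge0$. If $g\ge0$, then
$$\mathbb E\,\xi^2\ge\mathrm{Var}\big(H(\gamma)+\gamma g\big)\ge g^2\,\mathrm{Var}(\gamma),$$
with equality for $h\equiv-\bar\gamma g$. If $g<0$, the claim is just $\mathbb E\,\xi^2\ge0$. ∎

**Best responses to a bonus.** Let $g=-\beta^2<0$. Let $S\subset\delta^\perp$ be a nonempty, locally finite random set whose law is invariant under translations and under $s\mapsto-s$. Take
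$$h(z)=\beta^2\,b\big(\mathrm{dist}(\Pi z/\beta,S)\big),$$
where $b$ is nonincreasing and upper semicontinuous. The initial distance $D=\mathrm{dist}(\Pi w/\beta,S)$ has the law of $\mathrm{dist}(0,S)$, whatever $w$ is.

Ending at a distance above $D$ is worse than choosing $z=w$. Ending at a distance $r\le D$ requires $|z-w|\ge\beta(D-r)$. Equality holds exactly when $z-w$ lies in $\delta^\perp$ and points from $\Pi w$ toward the nearest point of $\beta S$, which is almost surely unique. The agent therefore makes such a move, with
$$r\in\arg\max_{0\le r\le D}\big\{\gamma b(r)-\tfrac12(D-r)^2\big\}.\tag{7}$$
We break ties toward the smallest $r$.

We have $\delta^\top(z-w)=0$, and reflecting $S$ about $\Pi w/\beta$ shows that $\mathbb E(z-w)=0$. So (5) becomes
$$\mathrm{Risk}(f)=R_0(\omega)+g^2\,\mathbb E\big(b(r)-\gamma\big)^2,\qquad \mathrm{AO}(f)=\bar\gamma\,\nu^\top\omega.\tag{8}$$

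**Proof of Theorem 1(b).** For $b(r)=1-r$, the solution of (7) is $r=(D-\gamma)_+$. Since $\gamma\le1$,
$$|b(r)-\gamma|=|1-\max(D,\gamma)|\le|1-D|.\tag{9}$$
For the Poisson process, $\Pr(D>t)=\exp(-c_nt^n)$. The normalization $\mathbb ED=1$ gives $c_n=\Gamma(1+1/n)^n\in[1/2,1]$, and hence $\mathbb E(1-D)^2=\varepsilon_n$. Finally, $\log(1+\varepsilon_n)$ is a second difference of $\log\Gamma$ with step $1/n$, and $(\log\Gamma)''(1)=\pi^2/6$. This gives the stated asymptotics. ∎

**Proof of Theorem 1(c).** Use a uniformly shifted cubic lattice of mesh $\sqrt{12/n}$. Then $D^2$ is a sum of $n$ independent terms, each with mean $1/n$ and variance $4/(5n^2)$. Thus $\mathbb E(1-D)^2\le\mathbb E(1-D^2)^2=4/(5n)$, and (8) and (9) apply. ∎

**Proof of Theorem 1(d).** If $g\ge0$, use (a). Otherwise take $b(r)=\mathbf 1\{r=0\}$ and a uniformly shifted cubic lattice fine enough that $D\le1$ always. If $\gamma=1$, then (7) gives $r=0$. If $\gamma=0$, then $r=D>0$ almost surely. In both cases $b(r)=\gamma$, and (8) applies. ∎

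### A.2 Utility Identities

**Proof of Lemma 1.** The function
$$u_\gamma(x)+\frac{|x|^2}{2\gamma}=\max_z\Big\{f(z)-\frac{|z|^2}{2\gamma}+\frac{x^\top z}{\gamma}\Big\}$$
is finite and convex, with subgradient $z_\gamma(x)/\gamma$. This proves the convexity claim and shows that $z_\gamma(x)-x=\gamma\nabla u_\gamma(x)$ almost everywhere. At such points,
$$e_\gamma=u_\gamma+\tfrac\gamma2|\nabla u_\gamma|^2-\omega_0^\top x-\gamma\nu^\top\nabla u_\gamma .$$
Substituting the definition of $v_\gamma$ gives (2).

For (3), put $x_t=x+(\gamma-t)\nu$ and define, for $0\le t\le\gamma$,
$$F(t)=\max_z\Big\{t\big(f(z)-\nu^\top(z-x_0)\big)-\tfrac12|z-x_0|^2\Big\}.$$
Then $F(0)=0$. For $t>0$ we have $F(t)=t\,u_t(x_t)+t^2|\nu|^2/2$, and the maximum is attained at $z=z_t(x_t)$.

As a finite-valued supremum of affine functions on a closed interval, $F$ is convex and continuous, hence absolutely continuous. For almost every $t$,
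$$F'(t)=f(z)-\nu^\top(z-x_0)=e_t(x_t)+\omega_0^\top x_t+t|\nu|^2 .$$
Integrating over $[0,\gamma]$ gives (3). ∎

**Reduction to isotropic features.** The rule $f(\cdot+m)-\omega_0^\top m$ has error $e_\gamma(x+m)$ at $x$. Under Assumption G, $\mathcal E(f)$ is therefore an average of excess risks of rules facing the features $X\sim\mathcal N(0,\sigma^2I)$. It suffices to prove the lower bounds for $x=X$. By Jensen's inequality, the same is true of Proposition 1.

Let $\phi$ be the density of $X$, let $\|\cdot\|$ be the norm of $L^2(\phi)$, and set
$$\mathcal R=\int_0^1\|e_t\|^2\,dt .$$
If $\mu$ dominates $p$ times Lebesgue measure, then $\mathcal E(f)\ge p\mathcal R$. Cauchy–Schwarz against the Gaussian likelihood ratio gives, for any function $G$ and vector $a$,
$$\mathbb E|G(X+a)|\le e^{|a|^2/(2\sigma^2)}\|G\|.\tag{10}$$

### A.3 Underestimation

**Proof of the lower bound in Theorem 2.** Take any sequence of rules with $d\to\infty$. We must show that $\liminf d^2\mathcal R/g^2\ge e^{-\kappa^2}$. Passing to a subsequence, we may assume that $\mathcal R=O(d^{-2})$.

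Choose $\gamma\in[1-d^{-1/2},1]$ with $\|e_\gamma\|^2\le d^{1/2}\mathcal R$. Write $e=e_\gamma$ and $v=v_\gamma$.

*Step 1: a density under which $v$ is small.* Define
$$\Lambda(x)=\int_0^1\frac{\phi(x)}{\phi(x+s\nu)}\,ds,\qquad Z=\mathbb E\frac1{\Lambda(X)},\qquad q=\frac{\phi}{Z\Lambda}.$$
We have $\mathbb E\Lambda(X)=\int_0^1e^{s^2|\nu|^2/\sigma^2}ds\le e^{\kappa^2}$, so $Z\ge e^{-\kappa^2}$. By Jensen's inequality, $1/\Lambda(x)\le\int_0^1\phi(x+s\nu)/\phi(x)\,ds$, so $\|1/\Lambda\|\le e^{\kappa^2/2}$.

Applying Cauchy–Schwarz to (3) gives
$$\gamma^2v(x)^2\le\frac{\Lambda(x)}{\phi(x)}\int_0^\gamma(e_t^2\phi)\big(x+(\gamma-t)\nu\big)\,dt .$$
Multiplying by $q$ and integrating,
$$\gamma^2\,\mathbb E_qv^2\le e^{\kappa^2}\mathcal R.\tag{11}$$
Also $\mathbb E_q|e|\le e^{3\kappa^2/2}\|e\|$. Therefore $\mathbb E_q|e-v|\to0$.

The Hessian of $\log\Lambda$ is $\nu\nu^\top/\sigma^4$ times the variance of a distribution on $[0,1]$. Hence
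$$\mathbb E_q|\nabla\log q|^2=\mathbb E_q\Delta(-\log q)\le(d+\kappa^2)/\sigma^2.\tag{12}$$

*Step 2: integration by parts.* Let $\zeta=\nabla v+2\delta$. Since $g<0$, equation (2) reads
$$\zeta^\top\nabla v=|g|+2(e-v)/\gamma.\tag{13}$$
Because $|\nabla v+\delta|^2=|\delta|^2+\zeta^\top\nabla v$, it follows that $\mathbb E_q|\zeta|^2=O(1)$.

By Lemma 1, $\operatorname{div}\zeta\ge-d/\gamma$ in the sense of distributions. So every nonnegative, compactly supported Lipschitz function $\chi$ satisfies
$$\int\zeta^\top\nabla\chi\le\frac d\gamma\int\chi.\tag{14}$$
Fix $\theta>0$ and set
$$Y=1+\frac{d\,(v-\mathbb E_qv)}{\gamma|g|},\qquad \Psi(s)=1-\cos\theta s,\qquad \chi=\Psi(Y)\,q .$$
The functions $\Psi$ and $\Psi'$ are bounded, and $\zeta$, $\nabla v$ and $\nabla\log q$ lie in $L^2(q)$. Smooth cutoffs and dominated convergence therefore extend (14) to this $\chi$. Using (13) and dividing by $d/\gamma$, we obtain
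$$\mathbb E_q\Big[\Psi'(Y)\Big(1+\frac{2(e-v)}{\gamma|g|}\Big)\Big]+\frac\gamma d\,\mathbb E_q\big[\Psi(Y)\,\zeta^\top\nabla\log q\big]\le\mathbb E_q\Psi(Y).$$
The term containing $e-v$ tends to zero by Step 1. The second summand is $O(d^{-1/2})$ by (12) and Cauchy–Schwarz. Thus
$$\mathbb E_q\Psi'(Y)\le\mathbb E_q\Psi(Y)+o(1).$$

*Step 3: the variance.* For all real $t$, we have $\sin t\ge t-t^2/2$ and $1-\cos t\le t^2/2$. Since $\mathbb E_qY=1$, Step 2 gives
$$\theta^2\le\tfrac12\theta^2(1+\theta)\,\mathbb E_qY^2+o(1).$$
Letting $d\to\infty$ and then $\theta\to0$ shows that $\liminf\mathbb E_qY^2\ge2$. Hence $\mathrm{Var}_q(Y)\ge1-o(1)$, which implies
$$\mathbb E_qv^2\ge(1-o(1))\,\gamma^2g^2/d^2 .$$
Since $\gamma\to1$, inequality (11) completes the proof. ∎

**Proof of the upper bound in Theorem 2.** Take $\omega=\omega_0$ and the Poisson process of Algorithm 1. Use the truncated bonus
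$$b(r)=(1-r)\,\mathbf 1\{r\le1-\tau\},\qquad\tau=n^{-3/4}.$$
We always have $|b(r)-\gamma|\le1$, and
$$\Pr(|D-1|\ge\tau)\le(1-\tau)^n+e^{-(1+\tau)^n/2}=o(n^{-2}).$$
On the event $|D-1|<\tau$ there are three cases.

- If $\gamma=0$, then $r=D$ and $b(r)-\gamma=0$.
- If $\gamma\ge3\tau$, then $r=(D-\gamma)_+$ is the unique maximizer of (7) among $r\le1-\tau$. Its value is $\gamma(1-D+\gamma/2)>0$ when $D\ge\gamma$, and $\gamma-D^2/2>0$ otherwise. Every $r>1-\tau$ has value at most $0$. So (9) applies.
- If $0<\gamma<3\tau$, the chosen step $\ell=D-r$ satisfies $\ell^2/2\le\gamma b(r)\le3\tau(\ell+\tau)$. Hence $\ell\le7\tau$ and $|b(r)-\gamma|\le8\tau$. These agents contribute $O(\tau^3)=o(n^{-2})$.

By (8), the excess risk is at most $g^2\big(p\,\varepsilon_n+o(n^{-2})\big)$. ∎

**Proof of Proposition 1.** We may assume $\mathcal R<\infty$. By (3) and the argument for (10),
$$\mathbb E\big[(1+|\nu^\top X|)\,|v_\gamma(X)|\big]\le\frac C\gamma\int_0^\gamma\|e_t\|\,dt\le C\sqrt{\mathcal R/\gamma}.$$
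The right side is integrable in $\gamma$. By (2), $\gamma|\nabla v_\gamma(X)|^2$ is then integrable jointly in $X$ and $\gamma$. Lemma 1 and Gaussian integration by parts give
$$\mathrm{AO}(f)-\bar\gamma\,\nu^\top\omega_0=\frac p{\sigma^2}\int_0^1\gamma\,\mathbb E\big[\nu^\top X\,v_\gamma(X)\big]\,d\gamma .$$
Since $p\sqrt{\mathcal R}\le\sqrt{\mathcal E(f)}$, the first claim follows. For $\gamma>0$, the action cost is
$$f(z)-u_\gamma=e_\gamma-v_\gamma+\nu^\top(z-x)-\tfrac\gamma2\,\nu^\top\omega_0 .$$
Taking expectations proves the second claim. ∎

### A.4 Overestimation

Let $\mathcal E=\mathcal E(f)<\infty$. Then $\|e_0\|^2\le\mathcal E/(1-p)$, and $\|e_\gamma\|<\infty$ for $\mu$-almost every $\gamma$. Fix such a $\gamma>0$. For almost every $x$,
$$e_0(x+\gamma\omega_0)+\frac{\gamma g}2\;\le\; v_\gamma(x)\;\le\; e_\gamma(x)-\frac{\gamma g}2+\frac{\gamma|\delta|^2}2.\tag{15}$$
The left inequality holds because the agent may choose $z=x+\gamma\omega_0$. The right one follows by completing the square in (2).

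By (15), (2) and Cauchy–Schwarz, both $v_\gamma$ and $|\nabla v_\gamma|^2$ are integrable against any polynomial times any translate of $\phi$, locally uniformly in the translate. This justifies the differentiation and integration by parts below.

**Proof of Theorem 3(a).** Let $m(s)=\mathbb E\,v_\gamma(X-s\gamma\delta)$ and $B=e^{T^2\kappa^2/2}\|e_\gamma\|$. Dropping the term $|\nabla v_\gamma|^2$ in (2) and using (10) gives
$$m(s)-m'(s)\le B-\gamma g/2\qquad(0\le s\le T).$$
By (15), $m(T)\le B-\gamma g/2+\gamma|\delta|^2/2$. Therefore
$$m(0)=e^{-T}m(T)+\int_0^Te^{-s}\big(m(s)-m'(s)\big)\,ds\le B-\frac{\gamma g}2+\frac{\gamma e^{-T}|\delta|^2}{2}.$$
The left side of (15) gives $m(0)\ge\gamma g/2-e^{\kappa^2/2}\|e_0\|$. Combining the two bounds,
$$\gamma\big(g-\tfrac12e^{-T}|\delta|^2\big)\le e^{T^2\kappa^2/2}\big(\|e_\gamma\|+\|e_0\|\big).$$
Now average over $\gamma$ conditioned on $\gamma>0$. The mean of $\gamma$ is $\bar\gamma/p$. By Cauchy–Schwarz, the mean of $\|e_\gamma\|+\|e_0\|$ is at most $\sqrt{\mathcal E/(p(1-p))}$. Rearranging proves the claim. ∎

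**Proof of Theorem 3(b).** The upper bound is attained by the linear rule $\omega_0$ with its best intercept.

For the lower bound, note that $f(z)=\omega_0^\top z+e_0(z)$. Consider agents who start at $X-\gamma\omega_0$, so that $w=X$ in (4) for every $\gamma$. By (6),
$$H(\gamma):=\mathbb E\,e_0\big(z_\gamma(X-\gamma\omega_0)\big)$$
is nondecreasing in $\gamma$.

We have $e_\gamma(x)=e_0(z)+\delta^\top(z-x)$ with $z=z_\gamma(x)$. Lemma 1 and Gaussian integration by parts then give
$$\mathbb E\,e_\gamma(X-\gamma\omega_0)=H(\gamma)+\gamma g+\rho_\gamma,\qquad\rho_\gamma=\frac{\gamma}{\sigma^2}\,\mathbb E\big[\delta^\top X\,v_\gamma(X-\gamma\omega_0)\big],$$
where $\rho_0=0$.

Since $g>0$, (15) implies
$$|v_\gamma(X-\gamma\omega_0)|\le|e_0(X)|+|e_\gamma(X-\gamma\omega_0)|+|\delta|^2/2 .$$
For $\kappa\le1$, Hölder's inequality against the Gaussian likelihood ratio yields
$$|\rho_\gamma|\le C_0\kappa\big(\|e_0\|+\|e_\gamma\|+|\delta|^2\big)$$
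with an absolute constant $C_0$.

Because $H$ is nondecreasing, $\mathrm{Var}(H(\gamma)+\gamma g)\ge g^2\,\mathrm{Var}(\gamma)$. The triangle inequality in $L^2(\mu)$ and (10) now give
$$g\sqrt{\mathrm{Var}(\gamma)}\le e^{\kappa^2/2}\sqrt{\mathcal E}+C_0\kappa\Big(\big(1+(1-p)^{-1/2}\big)\sqrt{\mathcal E}+|\delta|^2\Big).$$
Solving for $\sqrt{\mathcal E}$ proves the claim. ∎
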